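# When Message Passing Suffices: A Sharp Sociability Criterion for Graph Diffusion Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Jamadandi, Keriven and Roumy attribute the failure of featureless graph diffusion to a lack of node heterogeneity rather than to limited expressivity, and supply heterogeneity through latent sociability weights. We determine exactly which sociability laws leave expressivity as the only obstacle. The data are sparse graphs with i.i.d. sociabilities $w$ and an arbitrary bounded latent kernel. We prove that message passing without auxiliary features attains the Bayes denoising loss on every kernel that the Weisfeiler–Leman test resolves **if and only if** $v\mapsto v\,\mathbb E[w\mathbf 1_{w>v}]$ is nondecreasing. Pareto laws with density exponent in $(2,3]$ pass this criterion. Every finite-variance law fails it, including the log-normal, and the worst-case excess loss per node is then unbounded. When the function is nondecreasing and unbounded, spectral features remove the Weisfeiler–Leman restriction too: one polynomial-time denoiser, which is not told the kernel, comes arbitrarily close to the Bayes loss on every bounded measurable kernel.

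## 1 Introduction

Discrete graph diffusion models [2] learn to predict clean edges from a corrupted graph. Their denoisers perform poorly without handcrafted features, which is usually blamed on the expressivity of graph neural networks (GNNs). Jamadandi, Keriven and Roumy [1] blame the homogeneity of the Erdős–Rényi prior instead. Their Latent Sociability Prior (LSP) gives each node a log-normal weight. It improves several statistics but remains behind models with spectral features, and they leave community structure and spectral components to future work.

This raises a basic question: *can node heterogeneity make a GNN denoiser as good as the optimal one, and how much of it is needed?*

There are two obstacles. Message passing cannot see structure that is hidden from the Weisfeiler–Leman (WL) test. It may also be unable to extract, from a sparse noisy graph, structure that WL does resolve. This second obstacle is called a *hard phase*. We show that one monotonicity property of the sociability law decides whether hard phases exist.

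We make three contributions.

1. If the property fails, some block model with pairwise distinct expected degrees forces every bounded-depth denoiser to lose arbitrarily many nats per node (Theorem 4.1). This applies to the log-normal LSP.
2. If it holds, message passing is Bayes-optimal on every WL-resolved kernel (Theorem 5.1). We assume no finite rank, smoothness, signal strength or revealed labels.
3. Under a slightly stronger condition, spectral features of the hubs give near-optimal denoising in polynomial time for *every* bounded kernel, without knowledge of the kernel (Theorem 5.3).

## 2 Related work

**Limits of diffusion denoisers.** The theorem of [1] concerns one application of a GNN to an Erdős–Rényi graph. Wang et al. [3] relate denoiser expressivity to subgraph counts. Ghio et al. [4] and Montanari and Vu [5] identify hard phases as an obstacle to diffusion sampling. The WL bound on GNNs is due to [6, 7], and we use the graphon version of the test from Grebík and Rocha [8].

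**Optimality of belief propagation.** Decelle et al. [9] predicted both the optimality of belief propagation (BP) in sparse block models and its failure in hard phases. Optimality is known for two symmetric communities [10, 11], and for more communities at sufficiently strong signal [12, 13]. Gu and Polyanskiy [13] show that the underlying uniqueness property can fail with four or more communities. These works fix a finite model and vary the signal. We fix the degree law and quantify over all kernels.

**Influence of degree heterogeneity.** Physicists predicted that heavy tails suppress the first-order transition of the Potts model [14], and heavy-tailed degrees let erasure codes approach capacity [15]. Our proofs adapt the area theorem [16] and the potential functionals [17] of coding theory. We combine them with a classical fact: monotone subhomogeneous maps are nonexpansive [18].

## 3 Background on diffusion with latent sociabilities

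**Data.** Let $\nu$ be a law on $(0,\infty)$ with mean $1$, and let $(\mathcal X,\pi)$ be a standard probability space. A *kernel* is a symmetric measurable map $\kappa:\mathcal X^2\to[0,B]$, where $B\ge1$. Each of $n$ nodes has a sociability (or weight) $w_i\sim\nu$ and a hidden label $x_i\sim\pi$, all independent. For a fixed density $d>0$, clean edges are conditionally independent with

$$\mathbb P(e_{ij}=1\mid w,x)=1-e^{-\lambda_{ij}\kappa(x_i,x_j)},\qquad \lambda_{ij}=dw_iw_j/n .$$

The case $\kappa\equiv1$ is the LSP [1, 19] with weights $w_i\sqrt{d/n}$. Finite $\mathcal X$ gives a degree-corrected *block model*.

**Forward process.** We use the edge noise of [1]. At signal level $\alpha\in[0,1]$, the state $Y^\alpha_{ij}$ equals $e_{ij}$ with probability $\alpha$. Otherwise it is a fresh Bernoulli$(1-e^{-\lambda_{ij}})$ variable. To first order in $\lambda_{ij}$, the noisy graph has kernel

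$$k=1-\alpha+\alpha\kappa .$$

A denoiser sees $(Y^\alpha,w)$. Unlike [1], we give it the exact sociabilities rather than noisy degree-based proxies.

**Training objective.** The cross-entropy is minimized by the Bayes denoiser $p^*_{ij}=\mathbb P(e_{ij}=1\mid Y^\alpha,w)$. The *excess loss per node* of a denoiser $\hat p$ is

$$\mathcal E_n(\alpha)=\frac1n\sum_{i<j}\mathbb E\,\mathrm{kl}(p^*_{ij},\hat p_{ij}),$$

where $\mathrm{kl}$ is the Bernoulli relative entropy.

Let $\hat r_{ij}\in[0,B]$ be an estimate of $\kappa(x_i,x_j)$ that does not use $Y^\alpha_{ij}$, and let $\zeta\in(0,1]$. The *plug-in denoiser* gives $e_{ij}$ the prior probability $1-e^{-\lambda_{ij}(\hat r_{ij}+\zeta)}$ and conditions on $Y_{ij}^\alpha$.

**Local denoisers.** A denoiser is *$K$-local* if $\hat p_{ij}$ is a function of $Y^\alpha_{ij}$ and of the radius-$K$ balls around $i$ and $j$, with their weights, in the graph with the pair $ij$ removed. The function is arbitrary and may depend on $n,\alpha,\kappa$. This covers $K$-layer message-passing networks of any width and Lipschitz constant, as well as local cycle counts.

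**Expressivity.** View $\kappa$ as an integral operator on $L^2(\pi)$. A $\sigma$-algebra $\mathcal G$ is *invariant* if $\kappa L^2(\mathcal G)\subset L^2(\mathcal G)$. Write $\kappa_{\mathcal G}=\mathbb E[\kappa\mid\mathcal G\otimes\mathcal G]$. The smallest invariant $\sigma$-algebra, $\mathcal G_{\rm WL}$, is the one generated by colour refinement [8]. We call $\kappa$ *WL-resolved* if $\kappa=\kappa_{\mathcal G_{\rm WL}}$ almost everywhere. This holds, for example, whenever the degree function $\kappa\mathbf 1$ is injective.

## 4 Issue with log-normal sociabilities

Define

$$G(v)=\mathbb E[w\mathbf 1_{w>v}],\qquad h(v)=vG(v).$$

In a large LSP graph, a node of weight $v$ has on average $d\,h(v)$ neighbours more sociable than itself.

**Definition 1.** The law $\nu$ is *hub-monotone* if $h$ is nondecreasing on $(0,\infty)$.

Since $h(v)\le\mathbb E[w^2\mathbf 1_{w>v}]$, no finite-variance law is hub-monotone. This excludes constant weights, which give the Erdős–Rényi prior, and all log-normal laws.

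**Theorem 4.1.** *Suppose $\nu$ is not hub-monotone. There is $c>0$ such that, for arbitrarily large $q$, there are a density $d$ and a $q$-block model with $\kappa\le3$ and injective degree function for which*

$$\liminf_{n\to\infty}\int_0^1\mathcal E_n(\alpha)\,d\alpha\ \ge\ c\log q$$

*for every $K$ and every sequence of $K$-local denoisers.*

One round of colour refinement resolves these kernels, so the failure is not a limitation of the WL test. The proof is in Appendix A.2.

## 5 Optimal denoising with hub-monotone sociabilities

If $\nu$ has density $f$, then $h(v)=\int_1^\infty s^{-2}(sv)^3f(sv)\,ds$. Hence $\nu$ is hub-monotone whenever $v^3f(v)$ is nondecreasing. Examples include Pareto densities $f(v)\propto v^{-\tau}$ with $2<\tau\le3$, and weights whose logarithm is Laplace or logistic with scale in $[1/2,1)$. In these examples $h$ is unbounded unless $\tau=3$ or the scale is $1/2$.

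### 5.1 Message passing without auxiliary features

Write $k(x,\mu)=\int k(x,y)\mu(dy)$, and define $k(\mu,\mu')$ and $\kappa(\mu,\mu')$ similarly. BP starts with all messages equal to $\pi$ and iterates

$$\mu_{i\to l}(dx)\ \propto\ \pi(dx)\,e^{-dw_ik(x,\pi)}\prod_{i'\sim i,\ i'\ne l}k(x,\mu_{i'\to i}).\tag{1}$$

In round $K$ the product runs over all neighbours and gives a belief $\mu_i$. The *BP denoiser* runs (1) with the pair $ij$ removed and plugs in $\hat r_{ij}=\kappa(\mu_i,\mu_j)$.

**Theorem 5.1.** *The following are equivalent.*

1. *The law $\nu$ is hub-monotone.*
2. *For every WL-resolved kernel, every $d$ and every $\varepsilon>0$, there are $K,\zeta$ for which the BP denoiser has $\limsup_n\int_0^1\mathcal E_n(\alpha)\,d\alpha\le\varepsilon$.*
3. *For every block model with injective degree function, every $d$ and every $\varepsilon>0$, some local denoiser satisfies this bound.*

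*Under (1), statement (2) also holds without the integral at each $\alpha$ outside a countable set depending on the model.*

**Corollary 5.2.** *Let $\nu$ be hub-monotone, $\kappa$ be WL-resolved and $\varepsilon>0$. There are $T,K,\zeta$ independent of $n$ such that the $T$-step factorized reverse sampler, started from the LSP and using the BP denoiser, satisfies $\mathrm{KL}(\text{data}\,\|\,\text{generated})\le\varepsilon n$ for large $n$.*

The mechanism is that hub-monotonicity prevents BP from accelerating. If one round improves the messages by no more than a factor $1+\varepsilon$ in the number of observations would, then so does every later round. We can therefore move in small steps from an empty graph to a graph whose labels are almost known. Along this path BP asymptotically wastes no information, and an entropy count forces it to match the Bayes denoiser. The proofs are in Appendices A.3–A.5.

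### 5.2 Spectral features and arbitrary kernels

All messages in (1) have $\mathcal G_{\rm WL}$-measurable densities, so BP is blind to $\kappa-\kappa_{\mathcal G_{\rm WL}}$. Spectral features of a set of hubs are enough to recover this part.

**Theorem 5.3.** *For every $B$ and $\varepsilon>0$ there is a randomized polynomial-time denoiser, whose only inputs are $(Y^\alpha,w,d,\alpha)$, with the following property. For every hub-monotone $\nu$ with unbounded $h$, and every kernel bounded by $B$,*

$$\limsup_{n\to\infty}\mathcal E_n(\alpha)\le\varepsilon d$$

*for all but countably many $\alpha\in(0,1)$.*

The benchmark here knows $\kappa$ and has unlimited computation. The algorithm clusters the hubs spectrally, gives other nodes their edge counts to the clusters as features, and selects a local rule by validation. The proof is in Appendix A.6.

## 6 Conclusion

Node heterogeneity can remove every hard phase of local graph denoising, and it does so exactly for hub-monotone laws. This supports the emphasis of [1] on heterogeneity, while showing that log-normal weights are too light for such a guarantee.

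**Limitations and future work.** The criterion concerns the whole sociability law of the data, and the weights are assumed known. Theorem 4.1 covers local denoisers, not global attention or all polynomial-time algorithms. We obtain no rates in $n$ or $K$. Corollary 5.2 controls likelihood per node, not total variation. Theorem 5.3 leaves open the boundary case of bounded $h$.

## A Proofs

### A.1 Preliminaries

Put $\Phi(z)=z\log z-z+1$, $\ \psi_a(r)=(r-1)\log(1-a+ar)$ and $\lambda=\lambda_{12}$. Inside expectations, $\kappa$ and $k$ are evaluated at $(x_1,x_2)$. A *garbling* of an observation is a randomized function of it.

Let $Z$ consist of $w$ and all noisy states except $Y^\alpha_{12}$. Define

$$r^*=\mathbb E[\kappa\mid Z],\qquad Q_n(\alpha)=\mathbb E[w_1w_2(r^*)^2],\qquad \bar Q(\alpha)=\limsup_nQ_n(\alpha).$$

Lowering $\alpha$ is a garbling, so $Q_n$ and $\bar Q$ are nondecreasing. Let $r^K$ be the conditional mean of $\kappa$ given the two radius-$K$ balls.

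In the *tree of density $t$*, the root label has law $\pi$. A node of weight $v$ and label $x$ has children whose weights and labels form a Poisson process of intensity $tv\,k(x,y)\,v'\nu(dv')\pi(dy)$. We observe the shape and the weights. Nodes may also show features, drawn independently given their weights and labels. For two independent trees of unlimited depth, with root weights drawn from $\nu$, set

$$Q(t)=\mathbb E\big[w_1w_2\,\mathbb E[\kappa\mid\text{both trees}]^2\big].$$

This is nondecreasing in $t$, and it is the limit of its finite-depth versions. Without features, (1) computes the posterior of the root label at depth $K$.

The first lemma is the standard branching approximation [20].

**Lemma A.1.** *The two radius-$K$ balls, with weights, labels and features, converge in total variation to independent depth-$K$ trees of density $d$. This also holds given $w_1,w_2$, and when the law of a node's weight, label and feature converges in total variation. Keeping a random fraction $s$ of the edges or nodes changes the density to $sd$.*

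*Proof.* Fix a finite forest. An edge has probability $\lambda k(1+O(\lambda))$, and always at most $B\lambda$. The choices of names for non-root nodes cancel the factors $1/n$. Since $\mathbb Ew=1$, dominated convergence shows that the probability of no further edges tends to $\prod_ie^{-dw_ik(x_i,\pi)}$, the product being over nodes of depth below $K$. The densities thus converge pointwise, and Scheffé's lemma applies. ∎

Node names carry no information, by exchangeability. Hence posterior means given the balls converge to their tree versions. The factor $w_1w_2$ is uniformly integrable and does not affect these limits.

**Lemma A.2.** *A plug-in denoiser that uses the same rule for all pairs satisfies, uniformly in $\alpha$,*

$$\mathcal E_n(\alpha)\le d\zeta+\frac d\zeta\,\mathbb E[w_1w_2(r^*-\hat r_{12})^2]+o(1).$$

*Given $w_1,w_2$, every $K$-local denoiser satisfies*

$$\mathbb E\,\mathrm{kl}(p^*_{12},\hat p_{12})\ge\frac{(1-\alpha)\lambda}{4(B+1)}\big(\mathbb E(r^*-r^K)^2-O(\lambda)\big).$$

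*Proof.* Let $\rho^*=\mathbb P(e_{12}=1\mid Z)=\lambda r^*+O(\lambda^2)$, and let $\hat\rho$ be the plug-in prior. The chain rule gives $\mathbb E\,\mathrm{kl}(p^*_{12},\hat p_{12})\le\mathbb E\,\mathrm{kl}(\rho^*,\hat\rho)$. The $\chi^2$ bound gives

$$\mathrm{kl}(\rho^*,\hat\rho)\le\lambda(r^*-\hat r_{12}-\zeta)^2/\zeta+O(\lambda^2).$$

For all $\lambda$, convexity and comparison with Poisson variables give $\mathrm{kl}(\rho^*,\hat\rho)\le\lambda(B+1)^2/\zeta$. Dominated convergence in $(w_1,w_2)$ proves the first claim.

Given $Z$, the event $Y^\alpha_{12}=0$ has probability $1-O(\lambda)$. On it, $p^*_{12}=(1-\alpha)\lambda(r^*+O(\lambda))$, while $\hat p_{12}=(1-\alpha)\lambda s$ for a function $s$ of the balls. Use $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$ and truncate $s$ at $B+1$. On $[0,B+1]$ we have $(\sqrt r-\sqrt s)^2\ge(r-s)^2/(4(B+1))$. Finally, $r^K$ is the best approximation of $r^*$ by a function of the balls. ∎

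**Lemma A.3.** *Fix $w$. Let $Z'$ be conditionally independent of the states of the pair $12$ given $x$. Put $r=\mathbb E[\kappa\mid Z']$ and $J(a)=I(x;Y^a_{12}\mid Z')$. Then $J$ is nondecreasing and $J(1)\le B^2\lambda$. As $\lambda\to0$,*

$$J(a)=\lambda\,\mathbb E[\Phi(1-a+a\kappa)-\Phi(1-a+ar)]+o(\lambda),\qquad J'(a)=\lambda\,\mathbb E[\psi_a(\kappa)-\psi_a(r)]+o(\lambda).$$

*The errors are uniform in $Z'$ and in $a$, provided $a$ stays away from $1$ in the second formula.*

*Proof.* Let $p=1-e^{-\lambda}$, $\rho=1-e^{-\lambda\kappa}$ and $\rho'=\mathbb E[\rho\mid Z']$. With $H_2$ the binary entropy,

$$J(a)=\mathbb EH_2(p+a(\rho'-p))-\mathbb EH_2(p+a(\rho-p)).$$

Monotonicity follows from data processing, and $J(1)\le\mathbb E\,\mathrm{kl}(\rho,p)\le\lambda\mathbb E\Phi(\kappa)$. Up to an affine function of $z$, we have $H_2(\lambda z)=-\lambda\Phi(z)+O(\lambda^2)$. Also $H_2'(p)-H_2'(\lambda z)=\log z+O(\lambda)$. Affine terms cancel because $\mathbb E\rho'=\mathbb E\rho$. ∎

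By the chain rule, $\frac{d}{d\alpha}I(x;Y^\alpha\mid w)$ is the sum over pairs of $\mathbb EJ'(\alpha)$, taken with $Z'=Z$.

### A.2 Proof of Theorem 4.1

**Step 1: a strict inequality.** Let $h_*(v)=\inf_{y\ge v}h(y)$. By symmetry,

$$\Theta:=\frac12\mathbb E\frac{w_1w_2}{h_*(w_1\wedge w_2)}=\mathbb E\frac{h(w)+\frac12w^2\nu(\{w\})}{h_*(w)}\in[1,\infty].$$

The last numerator is almost surely positive. Suppose $\Theta=1$. Then $\nu$ has no atoms, so $h$ is continuous and $h=h_*$ on the support. Since $h$ is nondecreasing on intervals outside the support, it is nondecreasing everywhere. This contradicts the hypothesis, so $\Theta>1$.

Put $C(\alpha)=\frac12[(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)]$ and define

$$U=\{(\alpha,w_1,w_2):\ \alpha\le\tfrac12,\ w_1,w_2\le M,\ AC(\alpha)h_*(w_1\wedge w_2)<1\}.$$

Let $\mathfrak m=\frac12w_1w_2\,d\alpha\,\nu(dw_1)\nu(dw_2)$. Then

$$A\int_UC'\,d\mathfrak m=\tfrac12\mathbb E\Big[w_1w_2\mathbf 1_{w_1,w_2\le M}\min\{AC(\tfrac12),\,1/h_*(w_1\wedge w_2)\}\Big].$$

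This increases to $\Theta$ as $A,M\to\infty$. Fix $A$, $M$ and $\delta>0$ so that it is at least $1+3\delta$.

**Step 2: the model.** For even $m$, let $\pi$ be uniform on the $q=2^m-1$ nonzero vectors of $\mathbb F_2^m$. Let $[\cdot,\cdot]$ be a nondegenerate alternating form, and let $u:\mathcal X\to(0,1]$ be injective. Set

$$\kappa^\circ(x,y)=\frac{2q}{q+1}\mathbf 1_{[x,y]=1},\qquad\kappa=\kappa^\circ+m^{-2}u\otimes u,\qquad d=A\log q .$$

Since $\kappa^\circ\mathbf 1=1$, the degree function of $\kappa$ is injective. The symplectic group preserves $\kappa^\circ$ and is transitive on labels. For any probability vector $\mu$,

$$\kappa^\circ(x,\mu)=\frac q{q+1}\Big(1-\sum_y\mu(y)(-1)^{[x,y]}\Big).$$

Parseval's identity therefore gives

$$\mathbb E_{x\sim\pi}(\kappa^\circ(x,\mu)-1)^2\le\|\mu\|^2:=\sum_y\mu(y)^2.\tag{2}$$

**Step 3: local denoisers learn almost nothing on $U$.** Consider the tree for $k^\circ=1-\alpha+\alpha\kappa^\circ$. Let a node of weight $v$ draw Poisson$(dv/m^2)$ proposals, and reveal its label if it draws any. This observation can simulate the tree for $k$. Indeed, give each proposal a label $y\sim\pi$ and a weight drawn from $v\nu(dv)$, accept it with probability $\alpha u(x)u(y)$, and generate its subtree. So it suffices to bound the information in the symmetric tree.

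Fix $\alpha$ and $y>0$ with $AC(\alpha)h(y)<1$. Let $c_j$ be the supremum, over root weights at most $y$, of $\mathbb E\|\mu\|^2$. Here $\mu$ is the depth-$j$ posterior without the root's own revelation. Thus $c_0=1/q$.

Relative to the law in which the children's labels are drawn from $\pi$, the likelihood of root label $x$ is $L_x=\prod\ell_x$. The product is over children, and $\ell_x=k^\circ(x,\mu_{\rm child})$. Fix $\rho\in(0,1]$. Under this reference law, $\mathbb E\ell_x=1$, and for root weight $v$,

$$\mathbb EL_x^{1+\rho}=\exp\big(dv(\mathbb E\ell_x^{1+\rho}-1)\big).$$

For a child heavier than $y$, Jensen's inequality gives

$$\mathbb E\ell_x^{1+\rho}-1\le\mathbb E(k^\circ)^{1+\rho}-1=:\rho C_{\rho,m}.$$

For any other child, use $\ell^\rho\le1+\rho(\ell-1)$, transitivity and (2) to get

$$\mathbb E\ell_x^{1+\rho}-1\le\rho\,\mathbb E(\ell_x-1)^2\le\rho(c_j+dy/m^2).$$

As in Arimoto's strong converse, Hölder's inequality bounds the success probability of any guess of the root label by $(q^{-\rho}\mathbb EL_x^{1+\rho})^{1/(1+\rho)}$. A posterior sample succeeds with probability $\mathbb E\|\mu\|^2$. Hence

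$$c_{j+1}\le q^{\frac\rho{1+\rho}\left[Ay\left(G(y)C_{\rho,m}+c_j+dy/m^2\right)-1\right]}.$$

Now $\lim_{\rho\to0}\lim_mC_{\rho,m}=C(\alpha)$. Choose $\rho,s>0$ with $Ay(G(y)C_{\rho,m}+2s)\le1-s$ for large $m$. For large $m$, induction gives $c_j\le q^{-s\rho/2}\le s$ for all $j$.

At a point of $U$, some $y\ge w_1\wedge w_2$ has the required property. Let $\mu$ be the full posterior of the lighter root and $\mu'$ that of the other. Since $\mu'$ is independent of $\mu$ and has mean $\pi$, Jensen's inequality and (2) give $\mathbb E(\kappa^\circ(\mu,\mu')-1)^2\le c_K+dy/m^2$. Also $|\kappa-\kappa^\circ|\le m^{-2}$. By Lemma A.1 and dominated convergence, for all large $m$ and every $K$,

$$\limsup_nA\int_U\mathbb E[(r^K-1)^2\mid w_1,w_2]\,d\mathfrak m\le\delta.\tag{3}$$

**Step 4: the Bayes denoiser learns more.** We have $I(x;Y^\alpha\mid w)\le n\log q$. Integrate its derivative using Lemma A.3, and drop the nonnegative terms outside $U$. For $\alpha\le1/2$ we have $\psi_\alpha(r)\le(r-1)^2$, so

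$$1\ge A\int_U\big(\mathbb E\psi_\alpha(\kappa)-\mathbb E[(r^*-1)^2\mid w_1,w_2]\big)\,d\mathfrak m-o(1).$$

As $m\to\infty$, the law of $\kappa$ tends to the uniform law on $\{0,2\}$, so $\mathbb E\psi_\alpha(\kappa)\to C'(\alpha)$. For large $m$, it follows that

$$\liminf_nA\int_U\mathbb E[(r^*-1)^2\mid w_1,w_2]\,d\mathfrak m\ge2\delta .$$

Subtracting (3) and using orthogonality gives $\liminf_nA\int_U\mathbb E[(r^*-r^K)^2\mid w_1,w_2]\,d\mathfrak m\ge\delta$. Lemma A.2, applied to each pair with $B=3$, proves the theorem with $c=\delta/32$. ∎

### A.3 An area inequality

From now on $\nu$ is hub-monotone, so $G>0$ everywhere. Fix $\alpha\in(0,1)$. Then $1-\alpha\le k\le B$.

Let $\sigma$ be a finite-valued random function of the label, called a *hint*. By enlarging the label space, we may take it to be deterministic. Fix $R>0$. At *hint rate* $\eta$, nodes heavier than $R$ show their hints, and the others do so with probability $\eta$. Appendix A.4 will construct hints from the graph itself.

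**Experiments.** An *experiment* of mass $t$ is $t$ times the law of the posterior of $x\sim\pi$ under some observation. Write $\Lambda\preceq\Lambda'$ if, for some experiment $\Lambda''$, the sum $\Lambda+\Lambda''$ has the mass of $\Lambda'$ and arises from it by garbling. This is Blackwell's order, with discarding allowed. It is transitive and compatible with sums and mixtures. By Jensen's inequality, it increases integrals of nonnegative convex functions.

Let $\mathrm{Id}$ be the experiment of mass one that reveals $x$. Every experiment of mass $t$ is at most $t\,\mathrm{Id}$. Define

$$\langle\Lambda,\Lambda'\rangle=\iint\Phi(k(\mu,\mu'))\,\Lambda(d\mu)\Lambda'(d\mu'),\qquad\bar\Phi=\langle\mathrm{Id},\mathrm{Id}\rangle .$$

The *star* of a node with weight $v$ and label $x$ is a Poisson process of intensity $v\,k(x,\mu)\Lambda(d\mu)$. Let $N_v(\Lambda)$ be the law of its posterior given the star and, if shown, its hint. Put

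$$T_\eta(\Lambda)=\int N_v(\Lambda)\,v\nu(dv).$$

Let $\Lambda_{t,\eta}$ be $t$ times the posterior law for the whole tree of density $t$, with root weight drawn from $v\nu(dv)$. The children's posteriors are sufficient for the root label, so $\Lambda_{t,\eta}=tT_\eta(\Lambda_{t,\eta})$. This experiment increases with $t$ and $\eta$.

Finally, let $S_\eta(\Lambda)$ be the relative entropy of the star with respect to a Poisson process of intensity $v\Lambda$. It is taken conditionally on the hint if shown, and averaged over $v\sim\nu$. Then $S_\eta(0)=0$, and $S_\eta$ is affine in $\eta$ with slope

$$V(\Lambda)=\int_{v\le R}I(\sigma;\text{star of weight }v)\,\nu(dv).$$

**Lemma A.4.** *Let $\Lambda\preceq\Lambda'$ and $M\preceq M'$.*

*(a) $\langle\Lambda'-\Lambda,M'-M\rangle\ge0$.*

*(b) $T_\eta$ and $V$ are monotone, and $T_\eta(\theta\Lambda)\preceq\theta T_\eta(\Lambda)$ for $\theta\ge1$.*

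*(c) For $\eta\le\eta'$, $\ T_\eta(\Lambda)\preceq T_{\eta'}(\Lambda)\preceq\big(1+\frac{\eta'-\eta}{G(R)}\big)T_\eta(\Lambda)$.*

*(d) $\langle T_\eta(\Lambda),\Lambda'-\Lambda\rangle\le S_\eta(\Lambda')-S_\eta(\Lambda)\le\langle T_\eta(\Lambda'),\Lambda'-\Lambda\rangle$.*

*Proof.* (a) The function $F(\mu)=\int\Phi(k(\mu,\mu'))(M'-M)(d\mu')$ is nonnegative because $\Phi$ is nonnegative and convex. Its second derivative in a direction $\gamma$ is

$$\int\frac{k(\gamma,\mu')^2}{k(\mu,\mu')}\,(M'-M)(d\mu').$$

The integrand is again nonnegative and convex in $\mu'$. So $F$ is convex. It is also Lipschitz in $k(\cdot,\mu)\in L^1(\pi)$, so Jensen's inequality applies and gives $\int F\,d(\Lambda'-\Lambda)\ge0$.

(b) Monotonicity follows by garbling or discarding each point of the star. Let $v(s)=\inf\{y:G(y)\le s\}$, which has law $v\nu(dv)$ for uniform $s\in(0,1)$. Hub-monotonicity says that $G(y/\theta)\le\theta G(y)$, and hence $v(s/\theta)\ge\theta v(s)$. Stars can be thinned, and heavier nodes show hints at least as often. Therefore

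$$\theta T_\eta(\Lambda)\succeq\theta\int_0^{1/\theta}N_{v(s)}(\Lambda)\,ds=\int_0^1N_{v(s/\theta)}(\Lambda)\,ds\succeq\int_0^1N_{v(s)}(\theta\Lambda)\,ds=T_\eta(\theta\Lambda).$$

(c) The first inequality holds because hints can be hidden. The newly hinted nodes have mass at most $\eta'-\eta$. Each is a garbling of a node heavier than $R$, and those nodes form a part of $T_\eta(\Lambda)$ of mass $G(R)$.

(d) Let $\Delta=\Lambda'-\Lambda$ and $\Lambda_s=\Lambda+s\Delta$. The likelihood ratio of a star $\{\mu_i\}$ is

$$L=\int e^{-v\int(k(x,\mu')-1)\Lambda_s(d\mu')}\prod_ik(x,\mu_i)\,\pi(dx),$$

with $\pi$ conditioned on the hint if shown. Let $\mu$ be the posterior of the centre and write $z=k(\mu,\mu')$. Adding a point $\mu'$ multiplies $L$ by $z$, and $\partial_sL=-vL\int(z-1)\Delta(d\mu')$. Differentiating the Poisson series term by term is valid because $k$ is bounded above and below. It gives

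$$\frac d{ds}\mathbb E_{\rm ref}[L\log L]=v\int\mathbb E_{\rm ref}\,L\big[z\log(Lz)-\log L-(z-1)(\log L+1)\big]\Delta(d\mu').$$

The bracket equals $\Phi(z)$. So $\frac d{ds}S_\eta(\Lambda_s)=\langle T_\eta(\Lambda_s),\Delta\rangle$, and (a) and (b) finish the proof. ∎

Write $Q^\sigma$ for $Q$ on trees with hint rate $0$. Put $C_\alpha=2B/(\alpha^2(1-\alpha))$.

**Lemma A.5.** *For every $R$ and all $0<c<c'\le1$,*

$$Q^\sigma(c'd)\ge\bar Q(c\alpha)-\frac{C_\alpha}{c'-c}\,\mathbb E\big(k-\mathbb E[k\mid\sigma_1,\sigma_2]\big)^2 .$$

The error depends neither on $R$ nor on the number of hint values. This is what allows arbitrary kernels.

*Proof.* Put

$$\delta=\bar\Phi-\mathbb E\Phi(\mathbb E[k\mid\sigma_1,\sigma_2]),\qquad\Gamma(t)=t^{-2}\langle\Lambda_{t,0},\Lambda_{t,0}\rangle,\qquad\mathcal B_{t,\eta}(\Lambda)=S_\eta(\Lambda)-\frac{\langle\Lambda,\Lambda\rangle}{2t}.$$

**Step 1: a path with small steps.** Fix $\varepsilon\in(0,1)$ and start at $(t,\eta)=(\varepsilon d,0)$. First increase $t$ to $d$ by factors of at most $1+\varepsilon$. Then increase $\eta$ to $1$ by increments of at most $\varepsilon G(R)$. After each change $(t,\eta)\to(t',\eta')$, iterate

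$$\Lambda^0=\Lambda_{t,\eta},\qquad\Lambda^{j+1}=t'T_{\eta'}(\Lambda^j).$$

The fixed-point equation and Lemma A.4(c) give $\Lambda^0\preceq\Lambda^1\preceq(1+\varepsilon)\Lambda^0$. By Lemma A.4(b) and induction,

$$\Lambda^j\preceq\Lambda^{j+1}\preceq(1+\varepsilon)\Lambda^j\qquad\text{for all }j.$$

With $\Delta_j=\Lambda^{j+1}-\Lambda^j$, parts (a) and (d) give

$$\mathcal B_{t',\eta'}(\Lambda^{j+1})-\mathcal B_{t',\eta'}(\Lambda^j)\le\frac{\langle\Lambda^{j+2}-\Lambda^j,\Delta_j\rangle}{t'}\le\frac{3\varepsilon\langle\Lambda^j,\Delta_j\rangle}{t'}\le3\varepsilon\langle\mathrm{Id},\Delta_j\rangle.\tag{4}$$

The experiment $\Lambda^j$ lies between the $j$th iterate from $0$, which is a finite-depth tree, and $\Lambda_{t',\eta'}$. Martingale convergence gives $\langle\mathrm{Id},\Lambda_{t',\eta'}-\Lambda^j\rangle\to0$. By (a) and (d), $\mathcal B_{t',\eta'}(\Lambda^j)\to\mathcal B_{t',\eta'}(\Lambda_{t',\eta'})$.

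**Step 2: accounting on the tree.** Over the whole path, the bounds (4) telescope to at most $3\varepsilon d\bar\Phi$. The initial value of $\mathcal B$ is at most $\varepsilon d\bar\Phi$. Changing $t$ at fixed $\Lambda$ adds at most $(t'-t)\Gamma(t)/2$. Changing $\eta$ adds $(\eta'-\eta)V(\Lambda_{d,\eta})$. Both rates are nondecreasing along the path. Letting $\varepsilon\to0$ gives

$$\mathcal B_{d,1}(\Lambda_{d,1})\le\frac d2\int_0^1\Gamma(sd)\,ds+\mathcal V,\qquad\mathcal V:=\int_0^1V(\Lambda_{d,\eta})\,d\eta .$$

The experiment $T_1(0)$ reveals exactly $\sigma$, and $dT_1(0)\preceq\Lambda_{d,1}\preceq d\,\mathrm{Id}$. By (d), $S_1(\Lambda_{d,1})\ge d(\bar\Phi-\delta)$. Hence $\mathcal B_{d,1}(\Lambda_{d,1})\ge d\bar\Phi/2-d\delta$, and so

$$\frac d2\int_0^1(\bar\Phi-\Gamma(sd))\,ds\le\mathcal V+d\delta.\tag{5}$$

**Step 3: accounting on the graph.** Let $I_n$ be the mutual information between $x$ and $Y^\alpha$, given $w$ and the hints of the nodes heavier than $R$.

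It is at least the information between $Y^\alpha$ and the remaining hints. Reveal these at rate $\eta$ and differentiate. Hints are independent, so each node $i$ with $w_i\le R$ contributes $I(\sigma_i;Y^\alpha,\text{other shown hints}\mid w)$. Restrict this observation to a ball. Lemma A.1, Fatou's lemma and $K\to\infty$ give

$$\liminf_nI_n/n\ge\mathcal V.\tag{6}$$

Alternatively, reveal the state of each pair with probability $s$. Let $r_s$ be the conditional mean of $\kappa$ given $w$, the heavy hints and the revealed pairs other than $12$. Put $\Gamma_n(s)=\mathbb E[w_1w_2\Phi(1-\alpha+\alpha r_s)]$. The derivative in $s$ of the revealed information is the sum over pairs of $\mathbb EJ(\alpha)$. Lemma A.3 and dominated convergence give

$$I_n/n=\frac d2\int_0^1(\bar\Phi-\Gamma_n(s))\,ds+o(1).$$

Together with (5) and (6), this yields

$$\limsup_n\int_0^1(\Gamma_n(s)-\Gamma(sd))\,ds\le2\delta.\tag{7}$$

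**Step 4: conclusion.** On $[1-\alpha,B]$, both $z^2$ and $\Phi(z)-z^2/(2B)$ are convex. Condition on the balls, apply Jensen's inequality and Lemma A.1, and let their radius grow. For each $s$,

$$-o(1)\le\frac{\alpha^2}{2B}\big(\mathbb E[w_1w_2r_s^2]-Q^\sigma(sd)\big)\le\Gamma_n(s)-\Gamma(sd)+o(1).$$

Filling the unrevealed pairs with LSP noise produces $Y^{s\alpha}$. So for $s\in[c,c']$ we have $\mathbb E[w_1w_2r_s^2]\ge Q_n(c\alpha)$, while $Q^\sigma(sd)\le Q^\sigma(c'd)$. All terms are bounded, so (7) gives

$$(c'-c)\big(\bar Q(c\alpha)-Q^\sigma(c'd)\big)\le4B\delta/\alpha^2 .$$

Finally, $\Phi''\le1/(1-\alpha)$ implies $\delta\le\mathbb E(k-\mathbb E[k\mid\sigma_1,\sigma_2])^2/(2(1-\alpha))$. ∎

### A.4 Proof of Theorem 5.1

**Lemma A.6.** *Suppose nodes of weight above $1$ show a countably valued feature with law $p(\xi\mid x)$, possibly trivial. Let $\mathcal G$ be the smallest invariant $\sigma$-algebra making every function $\kappa\,p(\xi\mid\cdot)$ measurable. For $0<c<c'\le1$,*

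$$Q(c'd)\ge\bar Q(c\alpha)-\frac{C_\alpha}{c'-c}\|k-k_{\mathcal G}\|_2^2 .$$

*Proof.* Fix a small $\beta>0$ and let $t=\beta c'd$. Call a bounded function $f$ *learnable* if the tree of density $t$ estimates $f(x_{\rm root})$ with $L^2$ error tending to $0$ as the root weight tends to infinity. Learnable functions are closed under continuous operations and bounded $L^2$ limits. So they are the bounded measurable functions of some $\sigma$-algebra.

Suppose $f$ is learnable. Choose $M$ and a bounded estimator $\hat f$ with error at most $\varepsilon$ at all weights above $M$. A root of weight $v$ sums $\hat f$ over its children heavier than $M$ and divides by $tvG(M)$. Given the root label, this statistic has variance $O(1/v)$ and mean within $B\varepsilon$ of $(kf)(x_{\rm root})$. Thus $kf$ is learnable. Since $\alpha>0$, so is $\kappa f$. Counting children with feature $\xi$ shows in the same way that $\kappa\,p(\xi\mid\cdot)$ is learnable. Hence every bounded $\mathcal G$-measurable function is learnable.

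Approximate $k_{\mathcal G}$ by a step kernel on a finite $\mathcal G$-measurable partition. Let $\sigma$ be the estimate of the root's cell from a tree of density $t$ and root weight $R$. For a fine enough partition and large enough $R$,

$$\mathbb E(k-\mathbb E[k\mid\sigma_1,\sigma_2])^2\le\|k-k_{\mathcal G}\|_2^2+\varepsilon .$$

In the tree of density $c'd$, colour each non-root node red with probability $\beta$, and all other nodes blue. The blue component of the root is a tree of density $(1-\beta)c'd$. Each of its nodes has an all-red tree of descendants of density $t$, and these are independent given the blue weights and labels. A blue node heavier than $R$ thins its red children to mimic weight $R$, and computes $\sigma$.

This simulates the hinted tree, so $Q(c'd)\ge Q^\sigma((1-\beta)c'd)$. Apply Lemma A.5, and let $\varepsilon\to0$ and then $\beta\to0$. ∎

Assume (1) and let $\kappa$ be WL-resolved. With trivial features and $c'=1$, Lemma A.6 gives $Q(d)\ge\bar Q(\alpha-)$. By Lemma A.1 and orthogonality, the BP estimate satisfies

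$$\lim_K\limsup_n\mathbb E[w_1w_2(r^*-\hat r_{12})^2]=\bar Q(\alpha)-Q(d)\le\bar Q(\alpha)-\bar Q(\alpha-).$$

The right side vanishes outside a countable set because $\bar Q$ is monotone. Lemma A.2, with $\zeta$ small and then $K$ large, gives the pointwise claim. The expectations are bounded by $B^2$, so the reverse Fatou lemma and dominated convergence give (2).

Clearly (2) implies (3), and (3) implies (1) by Theorem 4.1. ∎

### A.5 Proof of Corollary 5.2

Take a grid $0=\alpha_0<\dots<\alpha_{T-1}=1-\delta<\alpha_T=1$ whose interior points avoid the exceptional set. At $\alpha_0$ the sampler's law is exact, and BP returns $r^*$. By the chain rule, it suffices to sum the relative entropies of the transitions. We condition on $w$ throughout.

Consider a step from $Y=Y^\alpha$ to $Y'=Y^{\alpha'}$. The sampler averages each pair's forward posterior over the predicted clean state. By data processing, the marginal errors sum to at most $n\mathcal E_n(\alpha)$. Pairs are independent given $(x,Y)$, so the remaining factorization error is

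$$\sum_{i<j}I(x;Y'_{ij}\mid Y)-I(x;Y'\mid Y)=\sum_{i<j}\mathbb E\int_\alpha^{\alpha'}\big(J_\alpha'(a)-J_a'(a)\big)\,da .$$

Here $J_b$ is the function of Lemma A.3 with the other pairs observed at level $b$. Given $w$, each summand is at most $B^2\lambda_{ij}$, which justifies using the expansions of that lemma.

For $a\le1-\delta$, we have $|\psi_a''|\le C_\delta$ on $[0,B]$. The estimates $r^*$ form a martingale in the signal level. So for $\alpha'\le1-\delta$, the factorization error per node is at most

$$C_\delta d(\alpha'-\alpha)\big(Q_n(\alpha')-Q_n(\alpha)\big)+o(1).$$

These terms sum to at most $C_\delta dB^2$ times the mesh on $[0,1-\delta]$, plus $o(1)$. The last step costs at most $\sum_{i<j}\mathbb E[J_{1-\delta}(1)-J_{1-\delta}(1-\delta)]$. Its limiting value per node vanishes with $\delta$, by uniform continuity of $\Phi$. Choose $\delta$, then the grid, then $\zeta$ and $K$. ∎

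### A.6 Proof of Theorem 5.3

We use [21, Theorem 2.1 and Remark 2.2]. Let $A$ be the adjacency matrix of an $N$-node graph with independent edges of probabilities $p_{ij}$, and let $D_0=N\max p_{ij}$. With high probability, at most $10N/D_0$ nodes have degree above $2D_0$. Also with high probability, deleting the edges at any set of at most $10N/D_0$ nodes gives a matrix $A'$ with

$$\|A'-\mathbb EA\|\le C(\sqrt{D_0}+\sqrt{D'}),$$

where $D'$ is the remaining maximum degree and $C$ is an absolute constant.

**The algorithm.** To estimate $\kappa(x_1,x_2)$, set aside nodes $1,2$ and $\lfloor n^{3/4}\rfloor$ random validation nodes. Call the rest the *core*. A *candidate* consists of rationals $\beta,L$, integers $m,\ell$ and a local rule $f$. It proceeds as follows.

1. Take a random $\beta$-fraction $V_0$ of the core. Let $H=\{j\in V_0:L<w_j\le2L\}$, $N=|H|$ and $D=NdL^2/n$.
2. Keep each edge inside $H$ with probability $L^2/(w_iw_j)$, then delete the edges at nodes of degree above $4BD$. Let $\hat M$ be $N/D$ times the best rank-$m$ approximation of the resulting adjacency matrix.
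3. Pick $\ell$ random rows of $\hat M$, and split $H$ into classes according to the nearest picked row.
4. For $i\notin V_0$ with $w_i>1$, keep each edge to $j\in H$ with probability $L/(w_iw_j)$. The feature $\xi_i$ lists the numbers of kept edges to the classes.
5. For two set-aside nodes, add each separately to the core minus $V_0$. Apply $f$ to their balls, with weights and features, to get $\hat r$.

Candidates that differ only in $f$ share their random choices. A rule $f$ has finite depth, reads weights through finitely many rational thresholds, and takes nonzero rational values in $[0,B]$ on finitely many patterns. These rules are countable. Under any law on pairs of trees, they are $L^2$-dense among $[0,B]$-valued functions.

Run the first $\lfloor\log n\rfloor$ candidates in an enumeration, replacing any that exceeds $n^5$ operations by $\hat r=0$. With $\hat k=1-\alpha+\alpha\hat r$, select the candidate minimizing the average over validation pairs of

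$$\mathbf 1_{w_i,w_j\le\log n}\big(w_iw_j\hat k_{ij}^2-2(n/d)\hat k_{ij}Y^\alpha_{ij}\big).$$

Plug in its estimate $\hat r_{12}$ with $\zeta=\min(\varepsilon,1)$.

**Validation.** Condition on the core, including its labels and random choices. The set-aside nodes, with their edges to the core, are then i.i.d. Let $\mathcal R$ be a candidate's conditional risk $\mathbb E[w_1w_2(\kappa-\hat r_{12})^2]$. Uniformly over candidates, the score has mean $\alpha^2\mathcal R-\mathbb Ek^2+o(1)$ and variance $O(n^{-1/2}\log^4n)$. The selection is conditionally independent of nodes $1,2$. By Chebyshev's inequality and a union bound, the selected estimate satisfies

$$\mathbb E[w_1w_2(\kappa-\hat r_{12})^2]\le\mathbb E\min\mathcal R+o(1).\tag{8}$$

**The spectral step.** Fix a rational $\beta\in(0,1/2)$ and $\delta>0$. If $L^2\nu((L,2L])$ were bounded, dyadic summation would make $h$ bounded. So the limit of $D$ can be made arbitrarily large by the choice of $L$.

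Let $M=(k(x_i,x_j))_{i,j\in H}$. The thinned edge probabilities are $(D/N)M_{ij}(1+O(1/n))$. By the quoted theorem, the trimmed matrix $A'$ satisfies $\|(N/D)A'-M\|\le CN\sqrt{B/D}$ with high probability. If $M_m$ is the best rank-$m$ approximation of $M$, then

$$\|\hat M-M_m\|_F\le\sqrt{8m}\,\|(N/D)A'-M_m\|.$$

For even $m$, we also have $\sqrt m\,\|M-M_m\|\le\sqrt2\,\|M-M_{m/2}\|_F$. Hence, with high probability,

$$N^{-2}\|\hat M-M\|_F^2\le C'(mB/D+a_m^2)+o(1),$$

where $a_m\to0$ is the $L^2$ distance from $k$ to step kernels with $m/2$ cells. Choosing $m$ and then $L$ makes this error smaller than any given $\tau>0$.

Write $k_j=k(\cdot,x_j)\in L^2(\pi)$, and let $\epsilon_j$ be the norm of row $j$ of $(\hat M-M)/\sqrt N$. By Hoeffding's inequality, distances between rows of $M/\sqrt N$ equal $\|k_i-k_j\|_2+o(1)$ uniformly. If $s$ ranges over the picked rows and $j$ is assigned to $s(j)$, then

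$$\|k_j-k_{s(j)}\|_2\le\min_s\|k_j-k_s\|_2+2\epsilon_j+2\max_s\epsilon_s+o(1).$$

The first term tends to $0$ in mean square as $\ell\to\infty$, by separability. The next two have mean square $O(\ell\tau)$. Choose $\ell$ and then $\tau$. By Markov's inequality and the law of large numbers, the following hold with probability at least $1-\delta$ for large $n$:

- The average squared distance of $k_j$ from its class mean is at most $\delta^2$.
- The ratio $N/n$ is within $o(1)$ of its positive limit.
- The empirical law of the $k_j$ is within $o(1)$, in the bounded-Lipschitz metric, of the law of $k(\cdot,y)$ for $y\sim\pi$.

**The limiting features.** Take any sequence of realizations of the data on $V_0$ with these properties. The empirical laws of $(k_j,\text{class of }j)$ are tight, so pass to a convergent subsequence. Along it, $N^{-1}\sum_{j\in b}k_j\to g_b$ in $L^2(\pi)$ for each class $b$. Let $P$ be the projection onto the span of the $g_b$. The first property gives $\|(1-P)k\|_{\rm HS}\le\delta$.

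By Poisson approximation, the features converge in total variation to independent Poisson counts with means proportional to $g_b(x)$. So each $g_b$ lies in the closed span of the limiting functions $p(\xi\mid\cdot)$. For the $\sigma$-algebra $\mathcal G$ of Lemma A.6, the range of $kP$ therefore lies in $L^2(\mathcal G)$. The projection $P_{\mathcal G}$ onto this invariant subspace commutes with $k$. Thus

$$\|k-k_{\mathcal G}\|_2=\|(1-P_{\mathcal G})k(1-P)\|_{\rm HS}\le\delta .$$

By Lemma A.1, the balls in step 5 converge to trees of density $(1-\beta)d$ with these features. Apply Lemma A.6 with $c'=1-\beta$ and $c=1-2\beta$, and use the density of the rules. Along the subsequence,

$$\limsup_n\mathbb E[\min\mathcal R\mid\text{data on }V_0]\le\mathbb E\kappa^2-\bar Q((1-2\beta)\alpha)+C_\alpha\delta^2/\beta .$$

The sequence of realizations was arbitrary, so this bound holds uniformly over them. The remaining realizations contribute at most $\delta B^2$.

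Let $\delta\to0$ and then $\beta\to0$. By (8) and orthogonality,

$$\limsup_n\mathbb E[w_1w_2(r^*-\hat r_{12})^2]\le\bar Q(\alpha)-\bar Q(\alpha-).$$

This vanishes outside a countable set, and Lemma A.2 completes the proof. ∎
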